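# The Number of Counterexamples Needed to Repair a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexample-guided repair makes a neural network safe by repeatedly finding a violating input and constraining the network on it. We determine how many counterexamples this takes, for every ReLU architecture, every piecewise linear property on a polytope, and almost every repair instance. Each such instance has an integer $k$, at most the input dimension, that measures how freely its worst-case inputs can move. If $k=0$, then $O(\log 1/\varepsilon)$ counterexamples suffice for optimal repair up to tolerance $\varepsilon$. If $k\ge1$, the best possible verifier needs $\Theta(\varepsilon^{-k/2})$, and exact repair never terminates. A single sampling verifier attains these rates up to logarithmic factors. For minimal modification of a slightly unsafe network with a unique worst-case input, $k$ is the dimension of the face of the input set containing that input. Exact repair then terminates if and only if this input is a vertex, and early-exit verifiers can double the exponent.

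## 1 Introduction

Before a neural network controls an aircraft or a vehicle, one wants a proof that it meets its specification. When verification fails, the network has to be repaired. A common method collects the violating inputs reported by a verifier and re-optimises the network subject to being correct on all of them (Goldberger et al., 2020; Bauer-Marquart et al., 2022). Every round calls an expensive verifier, so the number of rounds matters.

Boetius, Leue and Sutter (2023) cast this loop as a robust optimisation algorithm. They prove termination for linear models and single neurons, where worst-case inputs can be taken to be vertices of the input set. They leave open the case of neural networks with bounded input sets. They also ask for necessary conditions for termination and for a finer classification of verifiers.

A non-terminating example would not tell us how repair usually behaves. The example might be degenerate, or a better verifier might cure it. We therefore study almost all instances and all verifiers at once.

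The obstacle we find is simple. A ReLU network can evade a counterexample by moving a kink sideways instead of becoming safer. Near the optimal repair, moving a kink by $r$ costs about $r^2$ in the objective but gains about $r$ at the counterexample. To exclude all such evasions, the counterexamples must fill a ball of radius $\sqrt\varepsilon$ at spacing $\varepsilon$. We show that, generically, this mechanism accounts for all polynomial growth in the number of counterexamples needed.

Our main contributions are the following.

1. We prove that on almost every instance the optimal number of counterexamples is either $O(\log 1/\varepsilon)$ or $\Theta(\varepsilon^{-k/2})$ for an integer $k\ge1$, and we characterise $k$. The worst-case inputs need not be unique or isolated.
2. We give a verifier that attains this rate up to a factor $O(\log^2 1/\varepsilon)$ without knowing $k$ or the optimal repair.
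3. We show that for generic, slightly unsafe networks with a unique worst-case input, the vertex condition behind the known termination theorems is both necessary and sufficient.
4. We separate optimal from early-exit verifiers quadratically on sets of instances of positive measure.

## 2 Related Work

**Neural Network Repair.** Existing guarantees mostly come from changing the model or the algorithm. Sotoudeh and Thakur (2021) decouple the network so that its linear regions stay fixed, and Fu and Li (2022) attach patch networks. Kresse et al. (2026) prove termination of a dedicated procedure for repairing controllers. Wurm (2026) studies the computational complexity of repair as a decision problem. We count the counterexamples used by the standard loop.

**Semi-Infinite Programming.** Counterexample-guided repair is an instance of the method of Blankenship and Falk (1976). With $p$ parameters and $n$ inputs, packing arguments give the upper bounds $O(\varepsilon^{-p})$ and $O(\varepsilon^{-n})$ (Mutapcic and Boyd, 2009; Turan et al., 2023). Turan et al. also search numerically for the best discretisation of a given size, which is the object our main theorem describes. Still (2001) relates discretisation error to mesh size. Seidel and Küfer (2019) obtain quadratic convergence for smooth problems by adding constraints of a different kind. Harwood et al. (2019) show that inexact lower-level solutions can destroy convergence. We know of no earlier matching bounds for almost every instance.

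**Global Optimisation.** Covering a $\sqrt\varepsilon$-ball by $\varepsilon$-balls is the mechanism of the cluster problem in branch and bound (Du and Kearfott, 1994) and of certified Lipschitz optimisation (Bachoc et al., 2021). We borrow this idea and the summation over dyadic scales. In repair, the set excluded by a counterexample is not a ball, and finding the relevant dimension is the main difficulty.

**Genericity and Online Covering.** Drusvyatskiy, Ioffe and Lewis (2016) show that generic semi-algebraic problems have an active manifold and quadratic growth. Lemmas A.1(a) and A.2 are versions of their results, which we prove in the form we need. Our sampling verifier adapts the multiplicative updates of Alon et al. (2009) for online set cover.

## 3 Preliminaries and Problem Statement

### 3.1 Networks and Properties

The input set $X\subset\mathbb R^n$ is a bounded convex polytope with non-empty interior. The network $\mathrm{net}_\theta$ consists of affine layers, ReLUs and max-pooling. Each weight or bias is a constant or a coordinate of $\theta\in\mathbb R^p$, so convolutions, skip connections and frozen layers are allowed. The satisfaction function $f_{\rm Sat}$ is built from affine functions by minima and maxima, as for $L_\infty$ robustness and the ACAS Xu properties. We write
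$$g(\theta,x)=f_{\rm Sat}(\mathrm{net}_\theta(x)),\qquad m(\theta)=\min_{x\in X}g(\theta,x).$$

Appendix A.1 shows that there are a finite family $\mathcal A$ of finite index sets and a further disjoint index set $B$ with
$$g(\theta,x)=\min_{A\in\mathcal A}\max_{i\in A}\ell_i(\theta,x),\qquad X=\{x:\ell_i(x)\le0\ \ \forall i\in B\}.\tag{1}$$
Here $\ell_i(\theta,x)=a_i(\theta)\cdot x+b_i(\theta)$. The coefficients are polynomials in $\theta$ and are constant for $i\in B$.

### 3.2 Repair Instances

An *instance* $\omega=(w,\tau)$ consists of original parameters $w\in\mathbb R^p$ and a safety threshold $\tau\in\mathbb R$. Its repair problem is
$$R:\quad\text{minimise }\ J(\theta)=L(\theta)+\tfrac12|\theta-w|^2\quad\text{subject to }\ g(\theta,x)\ge\tau\ \ \forall x\in X.$$
The loss $L\ge0$ is locally Lipschitz and definable in the real exponential field. Examples are $L=0$ and any positive multiple of the squared error or cross-entropy on a finite dataset. We write $J^*$ for the optimal value and $v(\theta)=\max(0,\tau-m(\theta))$ for the *violation*.

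The architecture, $X$, $f_{\rm Sat}$ and $L$ are arbitrary and fixed. *Almost every instance* refers to Lebesgue measure on the pairs $(w,\tau)$ for which $R$ is feasible.

**Definition 3.1 (Minimal Modification).** $R$ is a *minimal-modification problem* if $L=0$ and the input enters only through a fully-connected layer $Wx+b$ whose entries are distinct coordinates of $\theta$, used nowhere else.

### 3.3 Counterexample-Guided Repair

Let $CR(S)$ be $R$ with $X$ replaced by a finite set $S\subset X$.

> **Algorithm 1** (Counterexample-guided repair with tolerance $\varepsilon\ge0$). Start with $S=\emptyset$ and repeat:
> 1. Let $\theta$ be a global minimiser of $CR(S)$.
> 2. If $v(\theta)\le\varepsilon$, stop.
> 3. Obtain from the verifier some $x\in X$ with $g(\theta,x)<\tau$, and add it to $S$.

**Definition 3.2 (Verifiers).** For $\beta\in(0,1]$, a verifier is *$\beta$-optimal* if it always returns $x$ with $g(\theta,x)\le\tau-\beta v(\theta)$. It is *optimal* if $\beta=1$. An *early-exit* verifier may return any $x$ with $g(\theta,x)<\tau-\varepsilon$.

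Let $N^*(\varepsilon)$ be the least $N$ such that some verifier makes every run stop with $|S|\le N$. Our problem is to determine $N^*(\varepsilon)$ as $\varepsilon\to0$. Put
$$\rho_0(\varepsilon)=\log(1/\varepsilon),\qquad\rho_j(\varepsilon)=\varepsilon^{-j/2}\quad(j\ge1).$$
Constants may depend on the instance, but never on $\varepsilon$.

## 4 Counterexample Bounds for Algorithm 1

### 4.1 The Repair Dimension

For almost every instance, $R$ has a unique minimiser $\theta^\dagger=P(w,\tau)$, and $P$ is $C^2$ nearby (Lemma A.1). Let $T\subset\mathbb R^p$ be the image of $D_wP(w,\tau)$. It contains the directions in which the optimal repair moves when the original network changes. Let $J'(u)$ be the directional derivative of $J$ at $\theta^\dagger$.

The *tight set* is $Z=\{x\in X:g(\theta^\dagger,x)=\tau\}$. Let $d$ be the largest dimension of a face of $X$ whose relative interior meets $Z$. We count $X$ as a face and put $d=0$ if $Z=\emptyset$.

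Put $\chi_i=0$ for $i\in B$, $\chi_i=1$ otherwise, and $h_i=\ell_i-\chi_i\tau$. For an index set $I$, we write $h_I$ and $\chi_I$ for the corresponding vectors. The matrix with rows $a_i(\theta)$, $i\in I$, is $a_I(\theta)$. We omit its argument when $\theta=\theta^\dagger$.

**Definition 4.1 (Contacts and Mobility).** For $A\in\mathcal A$ and $I\subset A\cup B$, define the *cell*
$$Q_{A,I}=\{x:\ h_I(\theta^\dagger,x)=0,\ \ h_i(\theta^\dagger,x)<0\ \ \forall i\in(A\cup B)\setminus I\}.$$
A *contact* is a triple $\kappa=(A,I,z)$ with $z$ in the closure of a non-empty cell $Q_{A,I}$. Let $D_\kappa=D_\theta h_I(\theta^\dagger,z)$. The *mobility* and the *first-order slack* of $\kappa$ are
$$r(\kappa)=\dim (D_\kappa T),\qquad G_\kappa(u)=\inf\{t:\ \exists\xi\in\mathbb R^n,\ D_\kappa u+a_I\xi\le t\chi_I\}.$$

Cells are flat pieces of $Z$. Mobility counts the independent directions in which a cell moves transversally at $z$ as $w$ varies. The inequality $G_\kappa(u)<0$ says that changing the parameters in direction $u$ opens a violation there.

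**Definition 4.2 (Repair Dimension).** The *repair dimension* $k$ is the least integer $j\ge0$ for which the following holds.

> $(\mathrm C_j)$ For every non-zero $u\perp T$ with $J'(u)\le0$, some contact has $r(\kappa)\le j$ and $G_\kappa(u)<0$.

### 4.2 The Best Possible Verifier

**Theorem 4.3 (Main Theorem).** *For almost every instance, $0\le k\le d\le n$, and there are $c,C,\eta>0$ such that the following hold for all small $\varepsilon>0$.*

*(a) If $k\ge1$ and $S\subset X$ has fewer than $c\,\varepsilon^{-k/2}$ points, then some $\theta$ satisfies $J(\theta)<J^*-\varepsilon$ and $g(\theta,x)>\tau+\varepsilon$ for all $x\in S$.*

*(b) There is $S\subset X$ with $|S|\le C\rho_k(\varepsilon)$ such that every $\theta$ with $J(\theta)\le J^*$ and $v(\theta)>\varepsilon$ has $g(\theta,x)\le\tau-\eta\varepsilon$ for some $x\in S$.*

*Consequently,*
$$N^*(\varepsilon)=\Theta(\varepsilon^{-k/2})\ \text{ if }k\ge1,\qquad N^*(\varepsilon)=O(\log 1/\varepsilon)\ \text{ if }k=0.$$
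*If $k\ge1$, the lower bound holds for every run, and no run with $\varepsilon=0$ terminates.*

*Proof Idea.* An iterate with violation $s$ is obtained from $\theta^\dagger$ by moving $O(\sqrt s)$ along a manifold of feasible networks and then $\Theta(s)$ off it. By $(\mathrm C_k)$, the second move opens a violation at a contact of mobility at most $k$. The first move displaces that contact within a $k$-dimensional ball of radius $O(\sqrt s)$, which $O(s^{-k/2})$ points cover. Conversely, the failure of $(\mathrm C_{k-1})$ yields an improving direction that opens violations only at contacts of mobility at least $k$. Each input detects it for only an $O(\varepsilon^{k/2})$ fraction of the moves along the manifold. Appendix A.3 contains the full proof.

Part (a) concerns arbitrary finite sets. It therefore also applies to falsifiers, batches of counterexamples and random sampling. Its slack covers counterexample removal that is only within $\varepsilon$ of globally optimal, and removal that enforces the stricter threshold $\tau+\varepsilon$.

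### 4.3 A Verifier That Attains the Exponent

The set in Theorem 4.3(b) depends on the unknown optimal repair. The following rule does not. It favours regions that were also violated by earlier iterates.

> **Sampling verifier.** Let $\mu_0$ be the uniform probability measure on $X$. Given the $t$-th iterate $\theta_t$, let $V_t=\{x\in X:g(\theta_t,x)<\tau-\varepsilon^2\}$ and $q_t=\mu_{t-1}(\,\cdot\cap V_t)/\mu_{t-1}(V_t)$. Return $x_t\sim q_t$ and set $\mu_t=\mu_{t-1}+q_t$.

**Theorem 4.4.** *For almost every instance and small $\varepsilon>0$, Algorithm 1 with the sampling verifier uses $O(\rho_k(\varepsilon)\log^2 (1/\varepsilon))$ counterexamples with probability at least $1-\varepsilon$.*

*Proof Idea.* A violation set of large weight would already have been sampled. Every step therefore noticeably multiplies the weight around some point of the set from Theorem 4.3(b). See Appendix A.4.

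### 4.4 Most-Violating Counterexamples

**Theorem 4.5.** *For almost every instance and every fixed $\beta\in(0,1]$, Algorithm 1 with any $\beta$-optimal verifier uses $O(\rho_d(\varepsilon))$ counterexamples. In particular, it uses $O(\varepsilon^{-n/2})$.*

**Theorem 4.6.** *For almost every instance of a minimal-modification problem with $m(w)<\tau$, the following holds. If $Z$ is a finite subset of the interior of $X$, or an affinely independent subset of its boundary, then $k=d$.*

*Proof Idea.* For Theorem 4.5, we split the possible counterexamples at scale $s$ into $O(s^{-d/2})$ anisotropic boxes, none of which can be used twice. For Theorem 4.6, the first layer can absorb any affine map of the input. This lets each tight point move freely within its face. See Appendices A.5 and A.6.

When Theorem 4.6 applies with $d\ge1$, every $\beta$-optimal verifier is within a constant factor of the best possible one.

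### 4.5 A Termination Criterion

**Corollary 4.7.** *Consider a minimal-modification problem. The following holds for almost every $w$ that is not a local maximiser of $m$ and for which $g(w,\cdot)$ has a unique minimiser $x^*$ on $X$. Let $j$ be the dimension of the smallest face of $X$ containing $x^*$. There is $\delta>0$ such that for all $\tau\in(m(w),m(w)+\delta)$:*

*(a) If $j=0$, Algorithm 1 with an optimal verifier and $\varepsilon=0$ terminates after one counterexample.*

*(b) If $j\ge1$, it does not terminate for $\varepsilon=0$, whatever the verifier. For $\varepsilon>0$, an optimal verifier uses $\Theta(\varepsilon^{-j/2})$ counterexamples, and $N^*(\varepsilon)$ has the same order.*

*(c) If $j\ge1$, there is an open ball around $w$ containing $\theta^\dagger$ in which no feasible point of $R$ is even a local minimiser of any $CR(S)$.*

The condition on local maximisers is automatic when shifting an output bias increases $f_{\rm Sat}$. The proof is in Appendix A.7.

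### 4.6 Early-Exit Verifiers

**Theorem 4.8.** *For almost every instance of a minimal-modification problem, the following holds. Suppose the convex hull of $\{x\in X:g(w,x)\le\tau\}$ has a vertex in the relative interior of a $j$-dimensional face of $X$, with $j\ge1$. Then some early-exit verifier forces $\Omega(\varepsilon^{-j})$ counterexamples. This applies, with the same $j$, to almost every instance in Corollary 4.7(b) once $\delta$ is small enough.*

*Proof Idea.* The verifier keeps returning the same corner of the moving violation set. Repair cannot progress until these corners are $O(\varepsilon)$-dense in an open part of the face. See Appendix A.8.

**Table 1: Summary of the bounds, for almost every instance.**

| Verifier | Setting | Counterexamples | Result |
|---|---|---|---|
| Any | $k\ge1$ | $\Omega(\varepsilon^{-k/2})$ | Theorem 4.3 |
| Best possible | General | $O(\rho_k)$ | Theorem 4.3 |
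| Sampling | General | $O(\rho_k\log^2 1/\varepsilon)$ | Theorem 4.4 |
| $\beta$-optimal | General | $O(\rho_d)$ | Theorem 4.5 |
| Optimal | Corollary 4.7(b) | $\Theta(\varepsilon^{-j/2})$ | Corollary 4.7 |
| Worst early-exit | Corollary 4.7(b) | $\Omega(\varepsilon^{-j})$ | Theorem 4.8 |

## 5 An Example for Every Exponent

Let $X=[0,1]^n$, $f_{\rm Sat}(y)=y$ and $0\le j\le n$. Consider the fully-connected network with $j+1$ hidden neurons given by
$$\mathrm{net}_w(x)=2\sum_{i\le j}\big[x_i-\tfrac12\big]^++\Big[n+1-\sum_{i\le j}x_i+\sum_{i>j}x_i\Big]^+.$$
We take $L=0$ and repair all weights and biases, including the output bias.

Perturb all parameters slightly. Use the first $j$ pre-activations $y_1,\dots,y_j$ together with $x_{j+1},\dots,x_n$ as coordinates. The last neuron stays active on $X$, so the network equals
$$\text{const}+\sum_{i\le j}\big(c_i[y_i]^+-c_i'y_i\big)+\sum_{i>j}c_i'x_i,\qquad c_i\approx2,\ \ c_i'\approx1.$$
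Its unique minimiser is the origin of these coordinates, which lies in the relative interior of a $j$-face. Corollary 4.7 thus applies to almost every network in an open set. Every value $k\in\{0,\dots,n\}$ occurs with positive measure, and so does the separation in Theorem 4.8. For $j=n$, a network with $n+1$ neurons needs $\Omega(\varepsilon^{-n/2})$ counterexamples from any verifier.

## 6 Conclusion

For almost every ReLU repair instance, one integer determines the polynomial growth of the number of counterexamples needed. When it is positive, no choice of counterexamples makes exact repair terminate. The choice still matters for approximate repair: sampling attains the optimal exponent, while early exit can double it.

**Future Work.** Our rates are asymptotic and concern globally optimal or nearly optimal counterexample removal. They do not prevent a heuristic from quickly finding a safe but suboptimal network. For $k=0$ we prove only an upper bound. We do not determine the exponent of most-violating counterexamples when $k<d$. We count calls to the sampling verifier but have not bounded their cost or tested the verifier empirically.

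## A Proofs

The letters $c,C$ denote positive constants that may change from line to line. Since $CR(S)$ relaxes $R$, all iterates lie in the compact set $\mathcal K=\{J\le J^*\}$. The function $g$ is Lipschitz on compact sets. We write
$$\mathcal K_s=\{\theta\in\mathcal K:s/2<v(\theta)\le s\}.$$

### A.1 Normal Form and Generic Instances

Functions of the min–max form (1) are closed under minima, maxima, sums and negation, by distributivity. They are also closed under multiplication by positive polynomials in $\theta$. Every weight $t=(t^2+t+1)-(t^2+1)$ is a difference of two such polynomials. Induction over the layers gives (1). Arguments of this kind go back to Henriksen and Isbell (1962). For a minimal-modification problem we start the induction from $Wx+b$. Each $\ell_i$ with $i\notin B$ then depends on $(W,b,x)$ only through $Wx+b$.

The real exponential field is o-minimal (Wilkie, 1996). We use the following standard consequences (van den Dries, 1998).

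- Sets described by first-order formulas in definable objects are definable.
- Definable sets with empty interior are null, and so are boundaries of definable sets.
- A definable function on an open set is $C^3$ outside a closed definable null set.
- The frontier $\overline Y\setminus Y$ of a non-empty definable set $Y$ has smaller dimension than $Y$.
- A definable subset of $\mathbb R^a\times\mathbb R^b$ of dimension at most $a$ has finite fibres over almost all points of $\mathbb R^a$.

**Lemma A.1.** *Almost every instance $\omega$ has a neighbourhood $U$ with the following properties.*

*(a) Each $\omega'\in U$ has a unique optimal repair $P(\omega')$. The map $P$ and the optimal value are $C^2$ on $U$, and $D_wP$ is symmetric of constant rank.*

*(b) For all $A$ and $I$, the rank of $a_I$, the solvability of $h_I=0$ in $x$, and the non-emptiness of $Q_{A,I}$, each evaluated for the instance $\omega'$ at $P(\omega')$, are constant on $U$.*

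*(c) $J(P(\omega')+su)=J(P(\omega'))+sJ'(u)+o(s)$ as $(\omega',s)\to(\omega,0^+)$, uniformly for bounded $u$. Here $J$ is the objective of $\omega$.*

*The exceptional set can be taken definable for (a) and (b), and also for (c) if $L=0$.*

*Proof.* Discarding a null set, assume $\tau<\sup m$. Put $f=L+\frac12|\cdot|^2$ and
$$\varphi(w,\tau)=\max\{w\cdot\theta-f(\theta):m(\theta)\ge\tau\}.$$
The maximisers are the optimal repairs, and $J^*=\frac12|w|^2-\varphi$. The function $\varphi$ is definable, hence $C^3$ on an open definable set $\Omega$ of full measure. It is convex in $w$, and every maximiser is a subgradient. On $\Omega$ the maximiser is therefore unique and equals $P=\nabla_w\varphi$. The remaining conditions in (a) and (b) partition $\Omega$ into finitely many definable sets, whose boundaries we discard.

For (c), only $L$ needs attention. Fix $u\in\mathbb Q^p$ and define on $\Omega\times(0,1)$
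$$\Delta(\omega',s)=\big(L(P(\omega')+su)-L(P(\omega'))\big)/s.$$
The graph of $\Delta$ has dimension $p+2$, so its frontier has dimension at most $p+1$. For almost every $\omega$, the function $\Delta$ thus has finitely many cluster values at $(\omega,0)$. It is continuous and bounded on small connected half-neighbourhoods of $(\omega,0)$, so these values form an interval. Hence $\Delta$ has a limit, which is the directional derivative of $L$ at $\theta^\dagger$. There are countably many rational $u$, and the quotients are uniformly Lipschitz in $u$. This gives (c). ∎

Fix such an instance. Abbreviate $P(w')=P(w',\tau)$ and $H=D_wP(\omega)$, and let $M=\{P(w+\alpha):\alpha\in T\text{ small}\}$. All points of $M$ are feasible for $R$.

**Lemma A.2.**

*(a) $M$ is a $C^2$ manifold with tangent space $T$ at $\theta^\dagger$. If $\alpha\in T$ is small, $y$ is normal to $M$ at $P(w+\alpha)$, and $|y|\le c$, then $P(w+\alpha+y)=P(w+\alpha)$.*

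*(b) $J(P(w+\alpha))\le J^*+C|\alpha|^2$.*

*(c) If $w'$ is near $w$ and $v(\theta)$ is small, then*
$$(w'-w)\cdot(\theta-P(w'))\le Cv(\theta)+J(\theta)-J^*.\tag{2}$$

*(d) For small $s$, each $\theta\in\mathcal K_s$ has the form $P(w+\alpha)+su$, where $\alpha\in T$, $|\alpha|\le C\sqrt s$, $c\le|u|\le C$, and $u$ is normal to $M$ at $P(w+\alpha)$.*

*Proof.* (a) By the constant rank theorem, $P$ maps a neighbourhood of $w$ onto a $C^2$ manifold with tangent space $\operatorname{im}DP(w')$ at $P(w')$. By symmetry, $\ker DP(w')$ is the normal space there and $H$ is invertible on $T$. Thus $\alpha$ parametrises this manifold near $\theta^\dagger$.

The fibre of $P$ over a point is a manifold whose tangent space is everywhere the normal space at that point. Locally, the fibre is therefore a translate of this normal space. So the set of $t\in[0,1]$ with $P(w+\alpha+ty)=P(w+\alpha)$ is both open and closed.

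(b) $P(w+\alpha)$ minimises $J(\theta)-\alpha\cdot\theta$ over the feasible set. Hence $J(P(w+\alpha))-J^*\le\alpha\cdot(P(w+\alpha)-\theta^\dagger)\le C|\alpha|^2$.

(c) The point $\theta$ is feasible for the threshold $\tau-v(\theta)$, so $w'\cdot\theta-f(\theta)\le\varphi(w',\tau)+Cv(\theta)$. Subtract the identity $w\cdot\theta-f(\theta)=\varphi(w,\tau)-J(\theta)+J^*$. Then use convexity in the form $\varphi(w',\tau)-\varphi(w,\tau)\le(w'-w)\cdot P(w')$.

(d) Apply (2) with $w'=w+\gamma(\theta-\theta^\dagger)$ for a fixed small $\gamma>0$. Since $\mathcal K$ is bounded and $P$ is Lipschitz, we get $\frac\gamma2|\theta-\theta^\dagger|^2\le Cs$. Let $P(w+\alpha)$ be a point of $M$ nearest to $\theta$. Then $|\alpha|\le C\sqrt s$, and $y=\theta-P(w+\alpha)$ is normal to $M$.

As $M$ is feasible and $m$ is locally Lipschitz, $s/2<v(\theta)\le C|y|$. By (a), inequality (2) with $w'=w+\alpha+cy/|y|$ gives $(c-|\alpha|)|y|\le Cs$. Take $u=y/s$. ∎

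### A.2 Properties of Contacts

Suppose $h_I(\theta^\dagger,\cdot)=0$ is solvable. By Lemma A.1(b), the system stays solvable with constant rank at $\theta=P(\omega')$ and the threshold of $\omega'$. The orthogonal projection onto its solution space is
$$\Pi_{\omega'}x=x-a_I(\theta)^+h_I(\theta,x),\tag{3}$$
where $^+$ denotes the pseudo-inverse. Because the rank is constant, $a_I(\theta)^+$ is $C^2$ in $\omega'$. We write $\Pi_\alpha$ when $\omega'=(w+\alpha,\tau)$. Let $e=\partial_\tau P(\omega)$.

**Lemma A.3.** *Let $\kappa=(A,I,z)$ be a contact.*

*(a) $G_\kappa$ is positively homogeneous, $G_\kappa(0)=0$, and $G_\kappa(u+u'+te)=G_\kappa(u)+t$ for all $u'\in T$ and $t\in\mathbb R$.*

*(b) $Q_{A,I}$ lies in $Z$ and in the relative interior of a face $E$ of $X$ with affine hull $\{h_{I\cap B}=0\}$. Moreover, $r(\kappa)\le\dim E\le d$.*

*Proof.* Points of the cell lie in $X$ and satisfy $g(\theta^\dagger,x)\le\tau$. Since $\theta^\dagger$ is feasible, they lie in $Z$, and $I\cap A\neq\emptyset$. If $a_I\xi\le t\chi_I$ with $t<0$, a small step along $\xi$ from a point of the cell would give a counterexample for $\theta^\dagger$. Hence $G_\kappa(0)=0$. Homogeneity is immediate.

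Differentiate in $\omega'$ the identity stating that $\Pi_{\omega'}z$ solves $h_I=0$. This gives
$$D_\kappa T\subset\operatorname{im}a_I,\qquad D_\kappa e-\chi_I\in\operatorname{im}a_I,$$
which proves (a).

The facet inequalities active on the cell are exactly those in $I\cap B$, which identifies $E$. Write $\operatorname{lin}E$ for its direction space. The rows of $D_\kappa$ indexed by $B$ vanish, so $D_\kappa u'=a_I\xi$ forces $\xi\in\operatorname{lin}E$. Thus $D_\kappa T\subset a_I(\operatorname{lin}E)$, proving (b). ∎

**Lemma A.4 (Localisation).** *Let $\theta_\nu=P(w+\alpha_\nu)$ with $\alpha_\nu\to0$, and let $s_\nu\to0^+$ and $u_\nu\to u$. Suppose $x_\nu\in X$ and $g(\theta_\nu+s_\nu u_\nu,x_\nu)\le\tau+ts_\nu$. Then there is a contact $\kappa=(A,I,z)$ with $G_\kappa(u)\le t$ such that, along a subsequence, $x_\nu\to z$ and $h_I(\theta_\nu,x_\nu)=O(s_\nu)$.*

*Proof.* Pass to a subsequence on which $x_\nu\to z$ and, for one fixed $A$,
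$$h_i(\theta_\nu+s_\nu u_\nu,x_\nu)\le\chi_its_\nu\qquad\forall i\in A\cup B.\tag{4}$$
The quotients $h_i(\theta_\nu,x_\nu)/s_\nu$ are bounded above. We may assume that each converges in $[-\infty,\infty)$. Let $I$ consist of the indices with finite limit. Then $h_I(\theta^\dagger,z)=0$, and $h_i(\theta^\dagger,z)\le0$ for the other indices.

Put $x'_\nu=\Pi_{\alpha_\nu}x_\nu$. By (3), $|x_\nu-x'_\nu|=O(s_\nu)$, so $h_i(\theta_\nu,x'_\nu)<0$ for $i\in(A\cup B)\setminus I$ and large $\nu$. The cell $(A,I)$ of the instance $(w+\alpha_\nu,\tau)$ is therefore non-empty. By Lemma A.1(b), so is $Q_{A,I}$. Its closure is given by the weak inequalities and thus contains $z$.

Finally, let $\xi$ be a limit point of $(x_\nu-x'_\nu)/s_\nu$. Dividing (4) by $s_\nu$ and passing to the limit gives $D_\kappa u+a_I\xi\le t\chi_I$. ∎

**Lemma A.5.** *Condition $(\mathrm C_d)$ holds, so $k\le d$. For almost every instance with $k\ge1$, there is $u$ with $J'(u)\le-3$ and $G_\kappa(u)\ge2$ for all contacts of mobility less than $k$.*

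*Proof.* Suppose $u$ witnesses the failure of $(\mathrm C_d)$. By Lemma A.3(b), $G_\kappa(u)\ge0$ for all contacts. Lemma A.4 then gives $v(\theta^\dagger+su)=o(s)$. Also $J(\theta^\dagger+su)\le J^*+o(s)$. Take $w'=w+\gamma u$ with $\gamma>0$ small, so that $P(w')=\theta^\dagger$. Now (2) reads $\gamma s|u|^2\le o(s)$, a contradiction.

Among the instances satisfying Lemma A.1(a) and (b), call one *$j$-degenerate* if $(\mathrm C_j)$ fails but every witness has $J'(u)=0$. These instances form a definable set. Let $u$ be a witness at such an instance. For small $t>0$, Lemma A.2(a) and its proof show that $(w+tu,\tau)$ has the same $\theta^\dagger$ and $T$, hence the same contacts. However, $J'(u)$ decreases by $t|u|^2$, so this instance is not $j$-degenerate. The $j$-degenerate set thus has empty interior and is null.

Outside these sets, some $u$ has $J'(u)<0$ and $G_\kappa(u)\ge0$ whenever $r(\kappa)<k$. Replace $u$ by $u+te$ with $t>0$ small. Then $J'(u)<0$ persists because $J'$ is Lipschitz, and all these slacks become at least $t$. Rescale $u$. ∎

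### A.3 Theorem 4.3

*Proof of (a).* Take $u$ from Lemma A.5. Some contact has mobility exactly $k$, so $\dim T\ge k$. Let $\mathcal B\subset T$ be the ball of radius $c_0\sqrt\varepsilon$ around the origin, and put
$$\theta(\alpha)=P(w+\alpha)+\varepsilon u\qquad(\alpha\in\mathcal B).$$
For small fixed $c_0$, Lemmas A.1(c) and A.2(b) give
$$J(\theta(\alpha))\le J^*+\varepsilon-3\varepsilon+o(\varepsilon)<J^*-\varepsilon.$$
Say that $x\in X$ *detects* $\alpha$ if $g(\theta(\alpha),x)\le\tau+\varepsilon$. Let $\Lambda_{I,x}$ be the restriction of $D_\theta h_I(\theta^\dagger,x)H$ to $T$, and let $\sigma_k$ denote the $k$-th largest singular value.

We claim that there is $K$ such that, whenever $\varepsilon<1/K$ and $x$ detects $\alpha\in\mathcal B$, some $I$ satisfies
$$|h_I(P(w+\alpha),x)|\le K\varepsilon,\qquad\sigma_k(\Lambda_{I,x})\ge1/K.\tag{5}$$
Otherwise, choose an exception $(\varepsilon_\nu,\alpha_\nu,x_\nu)$ for each $K=\nu$. Lemma A.4 gives a contact $\kappa=(A,I,z)$ with $G_\kappa(u)\le1$. By the choice of $u$, we have $r(\kappa)\ge k$. Along a subsequence, $h_I(P(w+\alpha_\nu),x_\nu)=O(\varepsilon_\nu)$ and $\sigma_k(\Lambda_{I,x_\nu})\to\sigma_k(\Lambda_{I,z})>0$. So (5) holds for large $\nu$, a contradiction.

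Uniformly in $x\in X$ and $\alpha\in\mathcal B$,
$$h_I(P(w+\alpha),x)=h_I(\theta^\dagger,x)+\Lambda_{I,x}\alpha+O(\varepsilon).$$
For fixed $x$ and $I$, the $\alpha$ satisfying (5) are therefore confined to width $O(\varepsilon)$ in $k$ orthogonal directions. They occupy an $O(\varepsilon^{k/2})$ fraction of the volume of $\mathcal B$. There are finitely many $I$, so fewer than $c\,\varepsilon^{-k/2}$ inputs leave some $\alpha$ undetected. Then $\theta(\alpha)$ is as required. ∎

*Proof of (b).* Write $\theta\in\mathcal K_s$ as $P(w+\alpha)+su$ by Lemma A.2(d). Since $J(\theta)\le J^*\le J(P(w+\alpha))$, Lemma A.1(c) gives $J'(u)\le o(1)$. As $s\to0$, all limit points of these vectors $u$ therefore lie in the compact set
$$\mathcal U=\{u\perp T:\ c\le|u|\le C,\ J'(u)\le0\}.$$
By $(\mathrm C_k)$, each $u\in\mathcal U$ has a pair $(\kappa,\xi)$ with $r(\kappa)\le k$ and $D_\kappa u+a_I\xi\le t\chi_I$ for some $t<0$. This condition is open in $u$, because the facet rows of $D_\kappa$ vanish. By compactness, there are $\eta\in(0,\frac12]$ and a finite list of such pairs with the following property. For small $s$, every $\theta\in\mathcal K_s$ satisfies
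$$D_\kappa u+a_I\xi\le-3\eta\chi_I\tag{6}$$
for some listed pair.

*A counterexample for each $\theta$.* Fix a listed pair with $\kappa=(A,I,z)$, and fix $x^\circ\in Q_{A,I}$. For a large constant $K$, for $s\le K^{-2}$ and for $\theta$ satisfying (6), put
$$z_s=z+K\sqrt s\,(x^\circ-z),\qquad x(\theta)=\Pi_\alpha z_s+s\xi.$$
Since $z_s\in X$ and $h_I(\theta^\dagger,z_s)=0$, equation (3) gives $|x(\theta)-z_s|\le C\sqrt s$ with $C$ independent of $K$. For small $s$ we obtain:

- If $i\in(A\cup B)\setminus I$, then $h_i(\theta,x(\theta))\le K\sqrt s\,h_i(\theta^\dagger,x^\circ)+C\sqrt s\le-\sqrt s$, once $K$ is fixed large enough.
- If $i\in I\cap B$, then $h_i(x(\theta))=s\,a_i\cdot\xi\le0$.
- If $i\in I\cap A$, then $h_i(\theta,x(\theta))=s(D_\kappa u+a_I\xi)_i+o(s)\le-2\eta s$.

Hence $x(\theta)\in X$ and $g(\theta,x(\theta))\le\tau-2\eta s$.

*Few of these points suffice.* Expanding (3) gives
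$$x(\theta)=z_s-a_I^+D_\kappa H\alpha+O(s).$$
The linear map here has rank at most $k$. So all points $x(\theta)$ lie within $O(s)$ of a ball of dimension at most $k$ and radius $O(\sqrt s)$. A maximal $cs$-separated subset of them has $O(s^{-k/2})$ elements. For small $c$, it contains for each such $\theta$ a point with $g(\theta,x)\le\tau-\eta s$. Let $S_s$ be the union of these subsets over the list.

This construction works for all $s\le s_0$, for some $s_0>0$. For $\theta\in\mathcal K$ with $v(\theta)>s_0$, a fixed fine net of $X$ contains a point with $g(\theta,x)\le\tau-v(\theta)/2$. Let $S$ be the union of this net and the sets $S_s$ with $s=2^{-i}s_0>\varepsilon$, $i\ge0$. Summing the sizes gives $O(\rho_k(\varepsilon))$. ∎

*Proof of the consequences.* A verifier can always answer from the set in (b), and no point is returned twice. This bounds $N^*$ from above.

Conversely, let $k\ge1$ and suppose a run stops at $\theta$ with the set $S$. Then $\theta$ is feasible for the threshold $\tau-\varepsilon$, so $J(\theta)\ge J^*-C\varepsilon$ by Lemma A.1(a). Since $\theta$ minimises $CR(S)$, part (a) with $C\varepsilon$ in place of $\varepsilon$ gives $|S|=\Omega(\varepsilon^{-k/2})$. If $v(\theta)=0$, this holds for every small $\varepsilon$, which is impossible. ∎

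### A.4 Theorem 4.4

*Proof.* While the run continues, $V_t$ is non-empty and open in $X$, so $q_t$ is defined. Choose $\mathcal N\subset\mathcal K$ of size $O(\varepsilon^{-2p})$ such that each $\theta\in\mathcal K$ has some $\hat\theta\in\mathcal N$ with $|g(\theta,\cdot)-g(\hat\theta,\cdot)|\le\varepsilon^2/2$ on $X$.

For $\hat\theta\in\mathcal N$, let $\hat V=\{x\in X:g(\hat\theta,x)<\tau-\varepsilon^2/2\}$. Because $(1-q)\exp(q)\le1$, the process
$$Y_t=\mathbf 1[x_1,\dots,x_t\notin\hat V]\,\exp\Big(\sum_{i\le t}q_i(\hat V)\Big),$$
stopped at termination, is a non-negative supermartingale with $Y_0=1$. By the maximal inequality and a union bound, with probability at least $1-\varepsilon$ all these processes stay below $|\mathcal N|/\varepsilon$. Assume this event.

At step $t$, let $\hat\theta$ approximate $\theta_t$. Then $V_t\subset\hat V\subset\{g(\theta_t,\cdot)<\tau\}$, so no earlier counterexample lies in $\hat V$. Therefore
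$$\mu_{t-1}(V_t)\le\Gamma:=1+\log(|\mathcal N|/\varepsilon)=O(\log1/\varepsilon).$$

Let $S$ be the set from Theorem 4.3(b). For $y\in S$, let $X_y$ consist of the points of $X$ within $\varepsilon^2$ of $y$. Then $\mu_0(X_y)\ge c\,\varepsilon^{2n}$. For small $\varepsilon$, every step has some $y\in S$ with $X_y\subset V_t$. For this $y$,
$$\mu_{t-1}(X_y)\le\Gamma,\qquad\mu_t(X_y)\ge(1+1/\Gamma)\,\mu_{t-1}(X_y).$$
Weights never decrease. Each $y$ thus accounts for $O(\Gamma\log(\Gamma\varepsilon^{-2n}))=O(\log^2 1/\varepsilon)$ steps. ∎

### A.5 Theorem 4.5

*Proof.* Fix a small $s_0$. Each iterate satisfies all earlier constraints. Counterexamples returned when $v(\theta)>s_0$ are therefore $c\beta s_0$-separated, so there are $O(1)$ of them. By dyadic summation, it suffices to show that $O(s^{-d/2})$ iterates lie in $\mathcal K_s$ for $s\le s_0$.

Let $x$ be returned for $\theta\in\mathcal K_s$. Then $x$ lies within $Cs$ of the affine hull of a face $E$ with $\dim E\le d$. Indeed, a sequence of exceptions with $s\to0$ and $C\to\infty$ would contradict Lemmas A.2(d), A.4 and A.3(b).

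Choose $A$ with $h_i(\theta,x)\le-\beta s/2$ for all $i\in A$. By Lemma A.2(d), there is $K$ such that $|h_i(\theta',\cdot)-h_i(\theta^\dagger,\cdot)|<K\sqrt s$ on $X$ for all $i$ and all $\theta'\in\mathcal K_s$. Put
$$I=\{i\in A:h_i(\theta^\dagger,x)\ge-K\sqrt s\}.$$
Then $h_I(\theta^\dagger,x)=O(\sqrt s)$.

Decompose $\mathbb R^n=F_0\oplus F_1\oplus F_2$ orthogonally, with $F_0=\operatorname{lin}E\cap\ker a_I$ and $F_2=(\operatorname{lin}E)^\perp$. The matrix $a_I$ is injective on $F_1$. For fixed $(E,A,I)$, the three components of $x$ therefore range over sets of diameter $O(1)$, $O(\sqrt s)$ and $O(s)$. Partition them by grids of mesh $\gamma\sqrt s$, $\gamma s$ and $\gamma s$, respectively. Label the step by $(E,A,I)$ and its three grid boxes. For fixed $\gamma>0$ there are $O(s^{-d/2})$ labels.

Suppose a later step $(\theta',x')$ has the same label. For $i\in A\setminus I$, the choice of $K$ gives $h_i(\theta',x)<0$. For $i\in I$,
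$$|h_i(\theta',x)-h_i(\theta',x')|\le|a_i(\theta^\dagger)\cdot(x-x')|+C\sqrt s\,|x-x'|\le C\gamma s.$$
For small $\gamma$ this is less than $\beta s/2$, so again $h_i(\theta',x)<0$. Thus $\theta'$ violates the constraint at the earlier counterexample $x$, a contradiction. ∎

### A.6 Theorem 4.6

*Proof.* Here $J'(u)=(\theta^\dagger-w)\cdot u$. This functional is non-zero because $w$ is infeasible, and it vanishes on $T$ because $\theta^\dagger$ minimises $J$ on $M$. So $T\ne\mathbb R^p$. Also $Z\neq\emptyset$, since otherwise $\theta^\dagger$ could move towards $w$. We will use the following fact.

> $(\ast)$ If $G_\kappa(u)\ge0$ and $G_\kappa(-u)\ge0$ for all contacts with $r(\kappa)\le k$, then $u\in T$.

To see this, note that by Lemma A.3(a) the hypothesis passes to the component of $u$ orthogonal to $T$. One of its two signs has $J'\le0$, so $(\mathrm C_k)$ forces it to vanish.

Every $z\in Z$ carries a contact: take $A$ attaining the minimum in (1) and let $I$ be the set of active indices. As $Z$ is finite, each non-empty cell is a single point $z$, and $a_I$ is injective. Let $E_z$ be the smallest face containing $z$, and let $\mathcal C_z=\{\xi:a_{I\cap B}\,\xi\le0\}$ be the tangent cone of $X$. Since $Z$ contains no segment,
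$$\max_{i\in I\cap A}a_i\cdot\xi\ge c|\xi|\qquad\forall\xi\in\mathcal C_z.\tag{7}$$

For an affine map $Y:\mathbb R^n\to\mathbb R^n$, let $u_Y$ be the parameter direction for which $\theta^\dagger+tu_Y$ has first layer $W(x+tY(x))+b$. Then $\nabla_\theta\ell_i(\theta^\dagger,z)\cdot u_Y=a_i\cdot Y(z)$ for $i\notin B$. Hence
$$G_\kappa(u_Y)=\inf_{\xi\in\mathcal C_z}\ \max_{i\in I\cap A}a_i\cdot(\xi+Y(z)).$$
This is zero if $Y(z)\in\operatorname{lin}E_z$. If $z\in\partial X$ and $Y(z)\in\operatorname{int}\mathcal C_z$, it is positive by (7), because $\mathcal C_z+Y(z)$ is a closed subset of $\mathcal C_z$ avoiding the origin.

Given $z\in Z$ and $y\in\operatorname{lin}E_z$, choose $Y$ with $Y(z)=y$. In the interior case take $Y$ constant. In the boundary case use affine independence to make $Y$ vanish on $Z\setminus\{z\}$. Then $G_\kappa(\pm u_Y)=0$ for all contacts, so $u_Y\in T$ by $(\ast)$. For a contact at $z$ we have $D_\kappa u_Y=a_Iy$. Its mobility is therefore at least $\dim E_z$.

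Suppose $k<d$. In the interior case, no contact has mobility at most $k$. Then $(\ast)$ gives $T=\mathbb R^p$, a contradiction.

In the boundary case, choose $z\in Z$ with $\dim E_z=d$. Choose $Y$ with $Y(z)\in\operatorname{int}\mathcal C_z$ that vanishes on $Z\setminus\{z\}$. All contacts at $z$ have mobility greater than $k$, so $(\ast)$ gives $u_Y\in T$. By Lemma A.3(a), $G_\kappa(u_Y)=0$ for every contact. This contradicts its positivity at $z$. ∎

### A.7 Corollary 4.7

*Proof.* For each face $E$, consider the parameters $\theta$ for which $g(\theta,\cdot)$ has a unique minimiser and this minimiser lies in the relative interior of $E$. This set is definable. Almost every $w$ in it is therefore the centre of an open ball $O$ contained in it.

Choose $\theta_1\in O$ with $m(\theta_1)>m(w)$, and let $0<\delta\le m(\theta_1)-m(w)$. For the stated thresholds, $\theta_1$ is feasible. Hence $\theta^\dagger$ and all iterates lie in $O$. As $L=0$, the exceptional instances of Lemmas A.1 and A.5 form a definable null set. For almost every $w$, only finitely many $\tau$ are exceptional, and we shrink $\delta$ to exclude them.

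(a) Here $E=\{x^*\}$, and the first counterexample is $x^*$. The next iterate lies in $O$ and satisfies $m(\theta)=g(\theta,x^*)\ge\tau$.

(b) $Z$ is a single point in the relative interior of $E$. Theorem 4.6 gives $k=d=j$. Now apply Theorems 4.3 and 4.5.

(c) Let $\theta\in O$ be feasible, with worst-case input $z$. All constraints of $CR(S)$, except possibly the one at $z$, are slack. Take a non-zero $y\in\operatorname{lin}E$, and let $u$ be the direction that adds $Wy$ to the first-layer bias. Choose the sign of $y$ so that $(\theta-w)\cdot u\le0$. By uniqueness of $z$ and piecewise linearity,
$$g(\theta+tu,z)=g(\theta,z+ty)\ge\tau+ct$$
for small $t>0$. For small $\gamma>0$ and then small $t>0$, the point $\theta+t(u+\gamma(w-\theta))$ is thus feasible for $CR(S)$. Its objective is smaller than $J(\theta)$, since $\theta\ne w$. ∎

### A.8 Theorem 4.8

*Proof.* Let $V(\theta,t)=\{x\in X:g(\theta,x)\le t\}$, a finite union of polytopes. For $\zeta\in\mathbb Q^n$ and a face $E$, consider the pairs $(\theta,t)$ for which some point $\pi(\theta,t)\in V(\theta,t)$ in the relative interior of $E$ satisfies
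$$\zeta\cdot(x-\pi(\theta,t))\ge|x-\pi(\theta,t)|\qquad\forall x\in V(\theta,t).\tag{8}$$
This set is definable, and $\pi$ is a well-defined definable function on it. By hypothesis, $(w,\tau)$ belongs to one of these countably many sets, with $\dim E=j$. Discarding a null set, we may assume that $\pi$ is defined and $C^2$ near $(w,\tau)$, and that $m(w)<\tau$. Fix a small closed ball $O$ around $w$ on which $v\ge v_0>0$.

*The corner moves freely.* For small $y\in\operatorname{lin}E$, subtracting $Wy$ from the first-layer bias gives parameters $w_y$ with $g(w_y,x)=g(w,x-y)$. Then $\pi(w,\tau)+y\in V(w_y,\tau)$ and $\pi(w_y,\tau)-y\in V(w,\tau)$. Adding the two resulting instances of (8) gives $\pi(w_y,\tau)=\pi(w,\tau)+y$. Hence $D=D_\theta\pi(w,\tau)$ has image $\operatorname{lin}E$.

*Test networks.* For small $\lambda\in\mathbb R^n$, the function $J(\theta)-\lambda\cdot\pi(\theta,\tau)$ is strictly convex on $O$. By the implicit function theorem, its minimiser $\theta_\lambda$ lies in the interior of $O$ and is $C^1$ in $\lambda$. The map $\lambda\mapsto\pi_\lambda=\pi(\theta_\lambda,\tau)$ has derivative $DD^{\mathsf T}$ at $0$. Near $0$ it is thus a submersion into the affine hull of $E$.

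Fix a small $\gamma>0$ and let $\lambda$ range over the open ball of radius $\gamma/2$ around $\gamma\zeta$. The points $\pi_\lambda$ fill a relatively open subset $O_E$ of $E$, independent of $\varepsilon$. By (8),
$$\lambda\cdot(x-\pi_\lambda)\ge\tfrac\gamma2|x-\pi_\lambda|\qquad\forall x\in V(\theta_\lambda,\tau).\tag{9}$$

*The verifier.* For an iterate $\theta\in O$, return $\pi(\theta,\tau-2\varepsilon)$. Otherwise, return a most-violating counterexample. For small $\varepsilon$ this is an early-exit verifier. Its outputs are $c\varepsilon$-separated, so the run terminates.

Fix $\lambda$ and let $\varepsilon<v_0$. While $\theta_\lambda$ satisfies all collected constraints, the iterate has $J(\theta)\le J(\theta_\lambda)$. It then lies in $O$, and the run continues. So some iterate with $J(\theta)\le J(\theta_\lambda)$ produces a point $x=\pi(\theta,\tau-2\varepsilon)$ in $V(\theta_\lambda,\tau)$. Minimality of $\theta_\lambda$ gives $\lambda\cdot\pi(\theta,\tau)\le\lambda\cdot\pi_\lambda$. With (9),
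$$\tfrac\gamma2|x-\pi_\lambda|\le\lambda\cdot\big(\pi(\theta,\tau-2\varepsilon)-\pi(\theta,\tau)\big)\le C\varepsilon.$$
Every point of the $j$-dimensional set $O_E$ is thus within $O(\varepsilon)$ of a returned counterexample. There are $\Omega(\varepsilon^{-j})$ of them.

Finally, in the setting of Corollary 4.7(b) with small $\delta$, the set $V(w,\tau)\cap E$ is a non-empty compact subset of the relative interior of $E$. Since $E$ is a face of $X$, the vertices of its convex hull are also vertices of the convex hull of $V(w,\tau)$. So the hypothesis holds with the same $j$. ∎
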